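\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Match}{\textsc{Match}}
\newcommand{\Relay}{\textsc{Relay}}
\newcommand{\Lend}{\textsc{Lend}}
\newcommand{\MM}{\textsc{Mix-and-Match}}
\newcommand{\MML}{\textsc{Mix-Match-Lend}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Mix, Match, and Lend:\\
A Universally Strategyproof $(2-\Omega(1/n))$-Approximation\\
for Pairwise Kidney Exchange with $n\ge 3$ Hospitals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The vertices of a graph are divided among $n$ agents, each of whom wants as many of its own vertices matched as possible. An agent may withhold vertices from a central mechanism, and may afterwards match them to one another or to those of its vertices that the mechanism left over. This models hospitals in a pairwise kidney exchange. The \MM{} mechanism of Ashlagi, Fischer, Kash, and Procaccia is universally strategyproof and has approximation ratio $2$. Its authors guessed that no strategyproof mechanism does better once there are more than two agents.

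We show that the guess fails for every $n\ge3$. We give a universally strategyproof, polynomial-time mechanism with ratio at most $2-1/(27n)$ on all graphs. For three agents the ratio is $27/14$, and for four it is $43/22$. The advantage over $2$ tends to zero as $n$ grows. Under the additional assumption that external edges respect a publicly known $\chi$-coloring of the agents, we obtain ratio $2-1/(24\chi+39)$ independently of $n$.
\end{abstract}

\section{Introduction}

A patient who needs a kidney often has a willing donor with whom she is incompatible. Two such donor-patient pairs can swap donors if each donor suits the other patient. Swaps are easier to find in a large pool, so hospitals are encouraged to submit their pairs to a common clearinghouse. A hospital, however, answers to its own patients, and it can sometimes serve more of them by keeping some pairs out of the pool.

In the standard model of this situation, pairs are vertices and feasible swaps are edges. Each of $n$ agents owns some of the vertices and chooses which of them to report. A mechanism selects a matching among the reported vertices. Each agent then matches as many of its remaining vertices as it can, whether it reported them or not. The mechanism is \emph{strategyproof} (SP) if reporting everything is always optimal. It is \emph{universally} SP if this stays true for an agent who knows the mechanism's coin tosses. Since SP mechanisms cannot always return a maximum matching, they are compared by their approximation ratio.

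Ashlagi, Fischer, Kash, and Procaccia~\cite{AFKP10,AFKP15} achieved ratio $2$ for any number of agents. Their universally SP mechanism, \MM, splits the agents at random into two sides. It keeps a maximum matching inside every agent and adds as many edges across the split as possible. They guessed that $2$ is a lower bound for randomized mechanisms with more than two agents~\cite[Section~1]{AFKP10}. To our knowledge, no ratio below $2$ has since been published for any $n\ge3$.

There are two separate reasons why \MM{} loses a factor of $2$. An edge between two agents is usable only half of the time, and an edge inside an agent can block two edges to other agents. The first loss is reduced slightly by making the two sides equal in size. This alone does not change the ratio, because the second loss is untouched. One must sometimes break an internal edge, including when the two vertices that benefit belong to two different agents, and one must do so without giving anyone a reason to hide.

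\par\medskip
\noindent\textbf{Our results.}
We break internal edges by designating some agents as \emph{hosts}. For each host we fix a maximum internal matching, and we commit to covering exactly the vertices of that matching. A host's utility, including what it later achieves in private, depends only on which of its vertices are covered. Their partners can therefore be changed freely for the benefit of other agents.

Section~\ref{sec:obstacles} isolates three kinds of augmenting paths on which progress is needed. Section~\ref{sec:det} introduces two families of deterministic SP mechanisms with hosts. \Relay{} uses a host's edge to serve two different agents. \Lend{} gives both ends of a host's edge to a single agent. In Section~\ref{sec:rand} we combine them with a balanced version of \MM{} and obtain our main result.

\par\medskip
\textsc{Theorem~\ref{thm:main}.}
\emph{For every $n\ge3$, \MML{} with suitable parameters is universally SP, runs in polynomial time, and has approximation ratio at most
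\[
2-\frac{2}{1+\min\{n^2+10n,\ 43n+30\}}\ \le\ 2-\frac1{27n}.
\]
The ratio can be lowered to $27/14$ for $n=3$ and to $43/22$ for $n=4$.}
\medskip

The model and the incentive guarantee are exactly those of~\cite{AFKP10}. The dependence on $n$ comes from a single source, the probability that a random bipartition separates two given agents. It can be removed when exchanges are confined to a known sparse network of hospitals.

\par\medskip
\textsc{Theorem~\ref{thm:color}.}
\emph{Let $n\ge3$, and fix a partition of the agents into $\chi\ge2$ groups. There is a universally SP, polynomial-time mechanism whose approximation ratio is at most $2-1/(24\chi+39)$ on every graph in which no edge joins two different agents of the same group.}

\par\medskip
\noindent\textbf{Open problems and future work.}
We do not obtain a ratio of $2-\varepsilon$ on all graphs with $\varepsilon>0$ independent of $n$. The guess of Ashlagi et al.\ may thus still be correct in the limit. No lottery over the mechanisms used here has ratio below $2-2/n$, so a uniform improvement would need a new way to handle single edges between agents. The best ratio for three agents also remains unknown.

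\section{Related Work}

\noindent\textbf{Work on hospitals' incentives.}
The model originates with Roth, S\"onmez, and \"Unver~\cite{RSU}. The closest work to ours is that of Ashlagi et al.~\cite{AFKP10,AFKP15}, whose deterministic mechanism $\Match_\Pi$ we use as a subroutine. They also prove a lower bound of $2$ for deterministic mechanisms. Their randomized lower bound is stated as $4/3$ in the conference version and as $8/7$ in the journal version.

Caragiannis, Filos-Ratsikas, and Procaccia~\cite{CFP15} study two agents. They give a $3/2$-approximation that is truthful in expectation, and a lower bound of $5/4$. The idea of giving up one internal edge for two external ones with some probability is central to their mechanism, and is already present in the two-agent \textsc{Flip-and-Match} proposal of~\cite{AFKP10}. Paths involving three agents, and competition among many agents for the same internal edges, do not arise in that setting.

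For many agents, Esfandiari and Kortsarz~\cite{EK15} keep the ratio at $2$ and study the variance of utilities and approximate truthfulness. Other work obtains better welfare from probabilistic assumptions on the graph~\cite{AR14,TP15,BG21}. Our guarantees are for the worst case.

\par\medskip
\noindent\textbf{Work on approximation without payments.}
The question belongs to the program of Procaccia and Tennenholtz~\cite{PT09}. Within it, Cembrano et al.~\cite{CKKM26} recently obtained ratio $2n/(n+1)$ for a different matching problem, in which agents own edges and there is no private second stage. There each selected edge benefits one agent, whereas here it may benefit two. Two further tools that we use, balanced random cuts and serial dictatorship, are standard.

\section{Preliminaries}
\label{sec:prelim}

The set of agents is $N=\{1,\dots,n\}$. An instance is a graph $G=(V,E)$ together with a partition of $V$ into sets $V_1,\dots,V_n$, which may be empty. An edge is \emph{internal} if its ends have the same owner and \emph{external} otherwise. We write $V(M)$ for the set of vertices covered by a matching $M$, and $\nu(G)$ for the size of a maximum matching of $G$. Let
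\[
\nu_i=\nu(G[V_i]),\qquad m=\sum_{i\in N}\nu_i .
\]

The utility of agent $i$ for $M$ is $u_i(M)=|V(M)\cap V_i|$. After it has privately matched its uncovered vertices, its utility is
\[
w_i(M)=u_i(M)+2\nu\bigl(G[V_i\setminus V(M)]\bigr).
\]
A deterministic mechanism $f$ assigns a matching to each instance. It is \emph{SP} if
\[
u_i(f(G))\ \ge\ w_i(f(G-U))
\]
for all $G$, all $i$, and all $U\subseteq V_i$, where $w_i$ is evaluated in the true graph $G$. A randomized mechanism is \emph{universally SP} if it draws a deterministic SP mechanism from a distribution that does not depend on the input graph. It has \emph{approximation ratio} at most $\alpha$ if $\nu(G)\le\alpha\,\E|f(G)|$ for all $G$.

We assume that vertices have names from a fixed ordered set. Let $B_i$ be a maximum matching of $G[V_i]$, computed from $G[V_i]$ alone by a fixed polynomial-time algorithm~\cite{Edm65}. For $H\subseteq N$ put $B_H=\bigcup_{h\in H}B_h$, and let $B=B_N$, so that $|B|=m$. The smaller end of an edge of $B$ is its \emph{left} end, and the other is its \emph{right} end. Recall that augmenting a matching along an augmenting path never uncovers a vertex.

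Let $\Pi=(\Pi_1,\Pi_2)$ be a bipartition of the agents, with an order on each side. Call a matching \emph{$\Pi$-admissible} if it has $\nu_i$ edges inside each $V_i$ and no edge between two different agents on the same side. The mechanism $\Match_\Pi$ returns a largest admissible matching. Among those, it maximizes the utilities lexicographically, taking first the agents of $\Pi_1$ in order and then those of $\Pi_2$. The following is the only result on mechanisms that we import.

\begin{theorem}[{Ashlagi et al.~\cite[Theorems 5.1 and 5.2]{AFKP10}}]
\label{thm:afkp}
For every finite set of agents and every $\Pi$, the mechanism $\Match_\Pi$ is SP and can be computed in polynomial time.
\end{theorem}

\section{Three Obstacles}
\label{sec:obstacles}

On each of the graphs in Figure~\ref{fig:types}, \MM{} obtains exactly half of the optimum. On the second and third, so does any mechanism that keeps a maximum matching inside every agent. We now show that these are essentially the only cases that need attention.

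\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,draw,inner sep=0pt,minimum size=6mm}]
\node[v] (a1) at (0,0) {$i$};
\node[v] (a2) at (1.1,0) {$j$};
\draw (a1)--(a2);
\node at (0.55,-0.8) {type 1};
\node[v] (b1) at (3,0) {$i$};
\node[v,fill=lightgray] (b2) at (4.1,0) {$h$};
\node[v,fill=lightgray] (b3) at (5.2,0) {$h$};
\node[v] (b4) at (6.3,0) {$i$};
\draw (b1)--(b2) (b3)--(b4);
\draw[line width=2pt] (b2)--(b3);
\node at (4.65,-0.8) {type 2};
\node[v] (c1) at (8.2,0) {$i$};
\node[v,fill=lightgray] (c2) at (9.3,0) {$h$};
\node[v,fill=lightgray] (c3) at (10.4,0) {$h$};
\node[v] (c4) at (11.5,0) {$j$};
\draw (c1)--(c2) (c3)--(c4);
\draw[line width=2pt] (c2)--(c3);
\node at (9.85,-0.8) {type 3};
\end{tikzpicture}
\caption{Three augmenting paths. Vertices are labeled by their owners, the agents $h,i,j$ are distinct, and thick edges belong to $B$.}
\label{fig:types}
\end{figure}

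Given $G$, fix a maximum matching $M^*$. It is used only in the analysis. No component of $B\,\Delta\,M^*$ has more edges of $B$ than of $M^*$, so exactly $\nu(G)-m$ components are augmenting paths for $B$. These paths are vertex-disjoint. Each contains an external edge, since every $B_i$ is maximum. We sort them into four types.
\begin{itemize}
\item \emph{Type 1:} the path has exactly one external edge, and any length.
\item \emph{Type 2:} the path has length three, its two outer edges are external, and its two ends have the same owner.
\item \emph{Type 3:} the path has length three, its two outer edges are external, and its two ends have different owners.
\item \emph{Type 4:} all other augmenting paths.
\end{itemize}
Let $k_t$ be the number of paths of type $t$, and define $r$ by
\begin{equation}
\label{eq:m}
m=k_2+k_3+r .
\end{equation}

\begin{lemma}
\label{lem:opt}
We have $r\ge0$ and $\nu(G)\le k_1+2k_2+2k_3+\frac32 r$. Moreover, augmenting along a path of type~1 does not change any agent's number of internal edges.
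\end{lemma}

\begin{proof}
A path of type 2 or 3 contains one edge of $B$. A path of type 4 has length at least five and contains at least two. Hence $r\ge2k_4\ge0$, and
\[
\nu(G)=m+k_1+k_2+k_3+k_4\le k_1+2k_2+2k_3+\tfrac32 r .
\]
The external edge of a path of type 1 is not in $B$. Deleting it leaves two alternating paths of even length, possibly zero, each inside one agent. On each of them the augmentation adds as many edges as it removes.
\end{proof}

\section{Deterministic Mechanisms}
\label{sec:det}

Say that a deterministic mechanism $f$ \emph{treats agent $h$ as a host} if $V(f(G))\cap V_h=V(B_h)$ for every input $G$. The edges of $B_h$ themselves need not appear in the output.

\begin{lemma}
\label{lem:host}
An agent that is treated as a host cannot gain by hiding vertices.
\end{lemma}

\begin{proof}
A truthful host $h$ has utility $2\nu_h$. If it hides $U$, its covered vertices are exactly those of some matching $B_h'$ of $G[V_h\setminus U]$. The union of $B_h'$ with its subsequent private matching is a matching of $G[V_h]$. Its final utility is therefore at most $2\nu_h$.
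\end{proof}

We begin with paths of type 3. The two ends of a host's edge will be placed on opposite sides of a bipartition, under the control of two fictitious agents. Giving these agents the highest priority ensures that both ends stay covered. The parameters are a set $H\subseteq N$ and an ordered bipartition $\Pi$ of $N\setminus H$.

\par\medskip
\noindent$\Relay_{H,\Pi}$
\begin{enumerate}
\item Delete the vertices of agents in $H$ that are not covered by $B_H$. Delete all edges with both ends in $V(B_H)$, except those of $B_H$.
\item Replace the agents in $H$ by two new agents: $L$ owns the left ends of $B_H$, and $R$ owns the right ends. Call the resulting instance $\widehat G$.
\item Obtain $\widehat\Pi$ by inserting $R$ at the front of $\Pi_1$ and $L$ at the front of $\Pi_2$. Return $\Match_{\widehat\Pi}(\widehat G)$.
\end{enumerate}

In $\widehat G$ the new agents have no internal edges, and the edges between them are exactly those of $B_H$. Call a path of type 1 \emph{usable} if its external edge joins an agent of $\Pi_1$ to an agent of $\Pi_2$. Call a path of type 3 \emph{usable} if it can be written as $x,b,b',y$, where $bb'\in B_H$ has left end $b$, the owner of $x$ is in $\Pi_1$, and the owner of $y$ is in $\Pi_2$.

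\begin{theorem}
\label{thm:relay}
$\Relay_{H,\Pi}$ is SP and runs in polynomial time. The size of its output is at least $m$ plus the number of usable paths.
\end{theorem}

\begin{proof}
The running time follows from Theorem~\ref{thm:afkp}. Let $M$ be the output on an arbitrary input. We first show that $M$ covers $V(B_H)$. Consider $bb'\in B_H$ with left end $b$. At least one end is covered, since otherwise adding $bb'$ would give a larger admissible matching.

Suppose that $b'$ is uncovered. Then $b$ is matched by an external edge to a vertex of an agent in $\Pi_1$. Replace this edge by $bb'$. The new matching is admissible, has the same size, and is better for $R$. This is impossible, because $R$ has the highest priority.

Suppose instead that $b$ is uncovered. Then $b'$ is matched by an external edge to a vertex of an agent in $\Pi_2$. Again replace this edge by $bb'$. The new matching is admissible and has the same size. The utilities of $R$ and of all agents in $\Pi_1$ are unchanged, while that of $L$ increases. This is also impossible, because $L$ is next in priority.

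Every agent in $H$ is thus treated as a host, and Lemma~\ref{lem:host} applies to it. Now let $i\notin H$. Its report does not affect $B_H$, so hiding $U\subseteq V_i$ turns $\widehat G$ into $\widehat G-U$. Also $\widehat G[V_i]=G[V_i]$, so $u_i$ and $w_i$ are the same in the two instances. By Theorem~\ref{thm:afkp}, agent $i$ cannot gain.

For the size, augment $B$ along all usable paths. The result is a matching of $\widehat G$. By Lemma~\ref{lem:opt} it has $\nu_i$ internal edges for every $i\notin H$. Each of its external edges joins $\Pi_1\cup\{R\}$ to $\Pi_2\cup\{L\}$. It is therefore $\widehat\Pi$-admissible, and $M$ is at least as large.
\end{proof}

Taking $H=\emptyset$ shows that the output of $\Match_\Pi$ has size at least $m$ plus the number of paths of type 1 whose two agents are separated by $\Pi$.

\Relay{} does not help with paths of type 2, since no agent has access to both ends of a host's edge. For these we use a serial dictatorship. Its parameters are a set $H\subseteq N$ and an ordering $\sigma=(i_1,\dots,i_s)$ of the other agents, whom we call \emph{guests}.

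\par\medskip
\noindent$\Lend_{H,\sigma}$
\begin{enumerate}
\item Start with the \emph{pool} $P_1=B_H$.
\item For $j=1,\dots,s$, let $G_j$ be the graph on $V_{i_j}\cup V(P_j)$ consisting of the internal edges of $i_j$, the edges of $P_j$, and the edges of $G$ between $V_{i_j}$ and $V(P_j)$. By a fixed algorithm, augment $P_j$ to a maximum matching $M_j$ of $G_j$. Add $M_j\setminus P_j$ to the output and set $P_{j+1}=P_j\cap M_j$.
\item Add the remaining pool $P_{s+1}$ to the output.
\end{enumerate}

The matching $M_j$ covers $V(P_j)$. Hence each pool edge either stays in the pool or leaves it with both ends matched to vertices of the current guest. In particular, the output is a matching. Define the \emph{gain} of round $j$ as
\[
\gamma_j=|M_j|-|P_j|-\nu_{i_j},
\]
and let $\rho_j$ be the number of paths of type 2 with ends in $V_{i_j}$ and middle edge in $P_j$.

\begin{theorem}
\label{thm:lend}
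$\Lend_{H,\sigma}$ is SP and runs in polynomial time. Its output has size $m+\sum_j\gamma_j$, and in every round
\begin{equation}
\label{eq:round}
\gamma_j\ge\rho_j\ge0
\qquad\text{and}\qquad
|P_j\setminus P_{j+1}|\le\gamma_j+\nu_{i_j}.
\end{equation}
\end{theorem}

\begin{proof}
The mechanism performs $n$ maximum matching computations. It treats every agent in $H$ as a host, so Lemma~\ref{lem:host} covers these agents.

Consider guest $i_j$. The pool $P_j$ does not depend on its report, and its vertices are matched only in round $j$. Its truthful utility is $2\nu(G_j)-2|P_j|$. Suppose it hides some vertices. The matching computed in round $j$, together with its private matching, is then a matching of the true graph $G_j$ that covers $V(P_j)$. Such a matching covers at most $2\nu(G_j)-2|P_j|$ vertices of $V_{i_j}$. So the mechanism is SP.

Round $j$ adds $|M_j|-|P_{j+1}|=\gamma_j+\nu_{i_j}+|P_j|-|P_{j+1}|$ edges to the output. Summing over $j$ and adding $|P_{s+1}|$ gives the stated size.

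The matching $B_{i_j}\cup P_j$ has $\rho_j$ disjoint augmenting paths in $G_j$, so $\gamma_j\ge\rho_j$. Finally, $M_j$ covers exactly $2(\gamma_j+\nu_{i_j})$ vertices of the guest, and each edge that leaves the pool uses two of them.
\end{proof}

\section{Randomized Mechanisms}
\label{sec:rand}

Throughout this section $n\ge3$. Let $\Lend(s)$ be the mechanism that orders the agents uniformly at random, makes the first $n-s$ of them hosts, and runs \Lend{} with the others as guests in that order.

With one guest, a given path of type 2 is available with probability $1/n$. This suffices for an advantage of order $1/n^2$ over the ratio $2$. To reach order $1/n$ we need many guests. The difficulty is that an early guest may take many pool edges for a small gain. By~\eqref{eq:round}, however, the excess is at most the size of that guest's own internal matching, which is $m/n$ on average.

\begin{lemma}
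\label{lem:randlend}
The expected size of the output of $\Lend(s)$ is at least
\[
m+\frac{k_2-\theta(k_3+r)}{a},
\]
where $(a,\theta)=(n,0)$ if $s=1$, and $(a,\theta)=(30,\frac12)$ if $s=\lfloor n/2\rfloor$.
\end{lemma}

\begin{proof}
For $s=1$, a path of type 2 is counted in $\rho_1$ whenever the owner of its ends is the guest. So $\E[\gamma_1]\ge k_2/n$.

Let $s=\lfloor n/2\rfloor$ and $\Gamma=\E[\sum_j\gamma_j]$. Let $A_j$ be the number of paths of type 2 whose middle edge is in $P_j$ and whose ends belong to one of $i_j,\dots,i_s$. A path is counted in $A_1$ exactly when the owner of its middle edge is a host and the owner of its ends is a guest. Therefore
\[
\E[A_1]=\frac{s(n-s)}{n(n-1)}\,k_2\ge\frac{k_2}{4}.
\]
A path stops being counted only when the owner of its ends takes its turn or its middle edge leaves the pool. Different paths have different middle edges. Thus, for $j<s$, \eqref{eq:round} gives
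\[
A_{j+1}\ \ge\ A_j-\rho_j-|P_j\setminus P_{j+1}|\ \ge\ A_j-2\gamma_j-\nu_{i_j}.
\]
Each $i_j$ is uniformly distributed on $N$, so $\E[\nu_{i_j}]=m/n$. As all gains are nonnegative, it follows that
\[
\E[A_j]\ge\frac{k_2}{4}-2\Gamma-\frac{j-1}{n}\,m\qquad(1\le j\le s).
\]

Condition on $H$ and on $i_1,\dots,i_{j-1}$. This determines $P_j$ and $A_j$, while $i_j$ is uniform among the $s-j+1\le n/2$ remaining guests. The conditional expectation of $\rho_j$ is therefore $A_j/(s-j+1)\ge2A_j/n$. Hence for every real $z\in[\frac{j-1}{n},\frac jn)$,
\[
n\,\E[\gamma_j]\ \ge\ 2\,\E[A_j]\ \ge\ \frac{k_2}{2}-4\Gamma-2zm .
\]
We have $s/n\ge1/6$. Using nonnegativity of the gains once more,
\[
\Gamma\ \ge\ \int_0^{1/6}n\,\E\bigl[\gamma_{\lfloor nz\rfloor+1}\bigr]\,dz\ \ge\ \frac{k_2}{12}-\frac{2\Gamma}{3}-\frac{m}{36}.
\]
So $\Gamma\ge k_2/20-m/60$. By~\eqref{eq:m} this equals $\bigl(k_2-\frac12(k_3+r)\bigr)/30$.
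\end{proof}

We now have a mechanism for each of the three obstacles. The next lemma says how to weight them.

\begin{lemma}
\label{lem:mix}
Suppose that on a graph $G$ three randomized mechanisms satisfy
\begin{align*}
\E|f_1(G)|&\ge m+pk_1,\\
\E|f_2(G)|&\ge m+\bigl(k_2-\theta(k_3+r)\bigr)/a,\\
\E|f_3(G)|&\ge m+p'k_1+qk_3,
\end{align*}
where $a,q>0$ and $0\le\theta\le\frac12$. Let $0<\beta\le\frac15$, and put
\begin{equation}
\label{eq:weights}
\lambda_2=a\beta,\qquad\lambda_3=\frac{(1+\theta)\beta}{q},\qquad\lambda_1=1-\lambda_2-\lambda_3 .
\end{equation}
Assume that $\lambda_1\ge0$ and
\begin{equation}
\label{eq:cond}
2(\lambda_1p+\lambda_3p')\ge1+\beta .
\end{equation}
Then running $f_t$ with probability $\lambda_t$ gives expected size at least $\frac{1+\beta}{2}\,\nu(G)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:m}, \eqref{eq:weights}, and~\eqref{eq:cond}, the expected size is at least
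\[
\frac{1+\beta}{2}\,k_1+(1+\beta)(k_2+k_3)+(1-\theta\beta)\,r .
\]
Since $\theta\le\frac12$ and $\beta\le\frac15$, we have $1-\theta\beta\ge\frac34(1+\beta)$. Lemma~\ref{lem:opt} completes the proof.
\end{proof}

Put $c=\lceil n/2\rceil-1$ and $d=\lfloor n/2\rfloor$, so that $n=1+c+d$. Our mechanism has parameters $s,\lambda_1,\lambda_2,\lambda_3$, which will depend only on $n$.

\par\medskip
\noindent\MML
\begin{enumerate}
\item Order the agents uniformly at random.
\item Independently of the order, do one of the following.
\begin{itemize}
\item With probability $\lambda_1$, run $\Match_\Pi$ with the first $c+1$ agents in $\Pi_1$ and the last $d$ in $\Pi_2$.
\item With probability $\lambda_2$, run \Lend{} with the first $n-s$ agents as hosts and the others, in order, as guests.
\item With probability $\lambda_3$, run \Relay{} with the first agent as the only host, the next $c$ agents in $\Pi_1$, and the last $d$ in $\Pi_2$.
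\end{itemize}
\end{enumerate}

\begin{theorem}
\label{thm:main}
For every $n\ge3$, \MML{} with suitable parameters is universally SP, runs in polynomial time, and has approximation ratio at most
\[
2-\frac{2}{1+\min\{n^2+10n,\ 43n+30\}}\ \le\ 2-\frac1{27n}.
\]
The ratio can be lowered to $27/14$ for $n=3$ and to $43/22$ for $n=4$.
\end{theorem}

\begin{proof}
The random choices do not depend on the reports. Universal strategyproofness and the running time therefore follow from Theorems~\ref{thm:afkp}, \ref{thm:relay}, and~\ref{thm:lend}.

Let $f_1,f_2,f_3$ be the three branches. Lemma~\ref{lem:randlend} supplies the hypothesis of Lemma~\ref{lem:mix} on $f_2$. A path of type 1 is usable when its two agents are on opposite sides. A path of type 3 is usable when its three distinct agents receive three prescribed roles. By Theorem~\ref{thm:relay}, the hypotheses on $f_1$ and $f_3$ thus hold with
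\[
p=\frac{2(c+1)d}{n(n-1)},\qquad
p'=\frac{2cd}{n(n-1)},\qquad
q=\frac{cd}{n(n-1)(n-2)}.
\]
For either parity of $n$ we have $(c+1)d\ge(n^2-1)/4$, $c\ge(n-2)/2$, and $cd\ge n(n-2)/4$. Consequently
\[
2p\ge1+\frac1n,\qquad
\frac{p-p'}{q}=\frac{2(n-2)}{c}\le4,\qquad
\frac1q\le4(n-1).
\]
Choose the weights by~\eqref{eq:weights}. Provided that $a\beta\le1$,
\begin{equation}
\label{eq:free}
2(\lambda_1p+\lambda_3p')=2p(1-a\beta)-2(1+\theta)\beta\,\frac{p-p'}{q}
\ \ge\ \Bigl(1+\frac1n\Bigr)(1-a\beta)-8(1+\theta)\beta .
\end{equation}
We consider two choices of parameters.

\par\smallskip\noindent\emph{Case 1: $s=1$.} Take $(a,\theta)=(n,0)$ and $\beta=1/(n^2+10n)$. Then $\lambda_2+\lambda_3\le(5n-4)\beta\le1$. The right-hand side of~\eqref{eq:free} is $1+\frac1n-(n+9)\beta=1+\beta$.

\par\smallskip\noindent\emph{Case 2: $s=\lfloor n/2\rfloor$.} Take $(a,\theta)=(30,\frac12)$ and $\beta=1/(43n+30)$. Then $\lambda_2+\lambda_3\le(6n+24)\beta\le1$. The right-hand side of~\eqref{eq:free} is $1+\frac1n-(42+\frac{30}{n})\beta=1+\beta$.

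\smallskip
In both cases Lemma~\ref{lem:mix} gives ratio at most $2/(1+\beta)=2-2/(1+1/\beta)$, and we use the case with the larger $\beta$. The simpler bound holds because $43n+31\le54n$ for $n\ge3$.

For three and four agents we take $s=1$ and $(a,\theta)=(n,0)$, and use the exact probabilities:
\[
\begin{array}{c|ccc|c|ccc|c}
n&p&p'&q&\beta&\lambda_1&\lambda_2&\lambda_3&\lambda_1p+\lambda_3p'\\ \hline
3&2/3&1/3&1/6&1/27&2/3&1/9&2/9&14/27\\
4&2/3&1/3&1/12&1/43&27/43&4/43&12/43&22/43
\end{array}
\]
Both rows satisfy~\eqref{eq:weights}, and both satisfy~\eqref{eq:cond} with equality. The resulting ratios are $27/14$ and $43/22$.
\end{proof}

The order $1/n$ cannot be improved by reweighting these mechanisms. Take a graph of $\binom n2$ disjoint edges, one for each pair of agents. On it \Lend{} returns nothing, while \Match{} and \Relay{} return at most $n^2/4$ edges for any choice of parameters. Every lottery over them therefore has ratio at least $2-2/n$.

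This example needs every two agents to be able to trade. If the pairs of agents that can trade are restricted in advance, the bipartition can be chosen to separate those pairs more often.

\begin{theorem}
\label{thm:color}
Let $n\ge3$, and fix a partition of the agents into $\chi\ge2$ groups. There is a universally SP, polynomial-time mechanism whose approximation ratio is at most $2-1/(24\chi+39)$ on every graph in which no edge joins two different agents of the same group.
\end{theorem}

\begin{proof}
Let $f_1$ place $\lceil\chi/2\rceil$ uniformly chosen groups in $\Pi_1$ and the rest in $\Pi_2$, and run $\Match_\Pi$. On the graphs in question, the two agents of a path of type 1 lie in different groups. They are separated with probability at least $p=(\chi+1)/(2\chi)$.

Let $f_2=\Lend(\lfloor n/2\rfloor)$, so that $(a,\theta)=(30,\frac12)$. Let $f_3$ assign each agent independently to $H$, $\Pi_1$, or $\Pi_2$ with probabilities $\frac15,\frac25,\frac25$, and run $\Relay_{H,\Pi}$. In $f_1$ and $f_3$ each side is ordered by index. By Theorem~\ref{thm:relay} we may take $p'=8/25$ and $q=4/125$.

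Put $\beta=1/(48\chi+77)$. Then~\eqref{eq:weights} gives $\lambda_3=\frac{375}{8}\beta$ and $\lambda_1=1-\frac{615}{8}\beta\ge1-77\beta>0$. Hence
\[
2(\lambda_1p+\lambda_3p')\ \ge\ \Bigl(1+\frac1\chi\Bigr)(1-77\beta)+30\beta\ =\ 1+\beta .
\]
By Lemma~\ref{lem:mix} the ratio is at most $2/(1+\beta)=2-1/(24\chi+39)$. Universal strategyproofness and the running time follow as in Theorem~\ref{thm:main}, and they hold on all graphs.
\end{proof}

For example, suppose that each hospital exchanges only with its neighbors in a fixed public network of maximum degree $\Delta\ge1$. A greedy coloring uses at most $\Delta+1$ groups. The ratio is then at most $2-1/(24\Delta+63)$, however many hospitals take part.

\section*{Discussion}

For no $n\ge3$ is $2$ the best ratio of a strategyproof mechanism, even if universal strategyproofness and polynomial time are required. The numerical gain is small, and we have not optimized the constants.

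Our argument uses the fact that matches made by the mechanism are binding, as they are in the definition of~\cite{AFKP10}. Lemma~\ref{lem:host} need not hold if a hospital may also cancel internal matches that the mechanism has selected, and we make no claim for that variant.

The proof of Theorem~\ref{thm:color} also shows where the remaining difficulty lies. Its mechanisms for paths of types 2 and 3 have guarantees that hold on all graphs and do not depend on $n$. A ratio bounded away from $2$ would therefore follow from any SP mechanism with expected size at least $m+(\frac12+\delta)k_1$ for a constant $\delta>0$. We do not know whether one exists.

\end{document}
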